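# Bandwidth and Label Complexity in Graph-Based Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandwidth of class labels on large similarity graphs by means of removable sets. Anis, El Gamal, Avestimehr and Ortega conjectured that the bandwidth of a class indicator converges to the largest data density $p^*$ on the class boundary. They also conjectured that the fraction of labels needed for bandlimited learning converges to the probability of the region where the density is at most $p^*$. We show that both statements are false as written, and that both become true once a vanishing fraction of the energy is discarded. The positive result holds for arbitrary class boundaries and for every vanishing kernel width $\sigma$ with $n\sigma^d\gg\log n$. It follows from a two-sided inequality, valid for all $2^n$ labelings at once, that compares the energy of a labeling above frequency $t$ with the part of its cut where the density exceeds $t$. We deduce that bandlimitedness is asymptotically equivalent to the cluster assumption. We also determine which nodes must be labeled, with an algorithm and a matching lower bound.

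## I. Introduction

Sampling theory on graphs treats semi-supervised learning as the recovery of a bandlimited signal from a few of its values [1]–[6]. The data points are the nodes of a similarity graph, and the class indicator is the signal. The number of Laplacian eigenvalues up to the bandwidth of that signal is the number of labels required. To justify this approach one must know the bandwidth of a class indicator.

Anis, El Gamal, Avestimehr and Ortega [1], [2] proved that a moment-based proxy for the bandwidth converges to the largest density on the class boundary. They conjectured the same limit for the bandwidth itself, together with a formula for the label complexity. Their theorems require the kernel width to decay more slowly than every power of the sample size. To our knowledge, these are the strongest results on the question. Limit theorems for graph cuts [8], [9] concern only the first spectral moment.

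We settle both conjectures with an idea that Parada-Mayorga and Ribeiro [7], building on Pesenson [6], used for graphon sampling. If an operator is small on the signals supported in a set, then no combination of its leading eigenvectors can be supported there. On a similarity graph, the low-density region is such a set for the Laplacian.

Our first contribution concerns the conjectures as stated.

**(C1)** Almost surely, every nonconstant labeling has full bandwidth. Both conjectures therefore fail.

The failure comes from a very small part of the spectrum. The next contribution measures that part.

**(C2)** For all labelings simultaneously, the energy above frequency $t$ is comparable to the cut in the region of density above $t$. The comparison allows an arbitrarily small shift of the level and a rapidly vanishing error.

The upper bound in (C2) is a weighted form of the removable-set argument. The lower bound uses the fact that labels are binary. Together they give the correct form of the conjectures.

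**(C3)** Both conjectured limits hold when bandwidth is measured with a vanishing tolerance, in a range of exponential width. No regularity of the class boundary is needed, and $n\sigma^d/\log n\to\infty$ suffices.

Because (C2) is uniform, it also applies to labelings chosen after seeing the data, such as the output of a learner.

**(C4)** Uniformly over all labelings, high-order bandwidth proxies converge to the highest level at which the labeling splits a density cluster.

Counting eigenvalues does not tell us which nodes to label, and [1] leaves that question aside. Our last contribution answers it.

**(C5)** Labeling the low-degree nodes and $o(n)$ others lets bandlimited least squares recover every essentially bandlimited labeling without error. No procedure can use asymptotically fewer labels. We also find the exact asymptotic cost of the active learning criterion of [3], [4].

Section II introduces the graph model and removable sets, and Section III states the conjectures. Section IV contains the results and the algorithm. Section V works out an example, and Section VI discusses what remains open. Proofs are in the appendices.

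## II. Signal Processing on Similarity Graphs

Let $p$ be a $\kappa$-Lipschitz probability density on $\mathbb R^d$. Such a density vanishes at infinity, so $\bar p=\max p$ exists and $\{p\ge\tau\}$ is compact for $\tau>0$. Draw $X_1,\dots,X_n$ independently from $p$, and write

$$p_i=p(X_i),\qquad V_\tau=\{i:p_i\ge\tau\},\qquad F(t)=\mathbb P\{p(X_1)\le t\}.$$

For a kernel width $\sigma>0$, put

$$r_{ij}=\frac{|X_i-X_j|}{\sigma},\qquad A_{ij}=\frac{e^{-r_{ij}^2/2}}{n(2\pi\sigma^2)^{d/2}},\qquad D_i=\sum_jA_{ij}.$$

The Laplacian is $L=D-A$, with $D=\operatorname{diag}(D_i)$. This is the operator of [1], since self-loops cancel in $L$. The Gaussian kernel is positive semidefinite, so

$$0\preceq L\preceq D.\tag{1}$$

Let $\mathcal L_t$ be the span of the eigenvectors of $L$ with eigenvalue at most $t$, and let $N(t)=\dim\mathcal L_t$. Let $\mathcal H_t=\mathcal L_t^\perp$, and let $P_t$ be the orthogonal projection onto $\mathcal H_t$. Vector norms are unnormalized Euclidean norms.

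All asymptotic statements refer to the regime

$$n\to\infty,\qquad\sigma\to0,\qquad n\sigma^d/\log n\to\infty.\tag{R}$$

We write "whp" for "with probability tending to one". Positive constants $c,C$ may change between lines. They may depend on the data distribution and on fixed levels such as $t$ and $\epsilon$, but not on $n$, $\sigma$ or the signal.

### A. Removable Sets

**Definition 1** ([6], in the form used in [7]). A node set $U$ is *$\Lambda$-removable* for a symmetric operator $T$ if $\|Tv\|\le\Lambda\|v\|$ for every $v$ supported in $U$.

A combination $v$ of eigenvectors with eigenvalues of modulus at least $\omega$ satisfies $\|Tv\|\ge\omega\|v\|$. If $\omega>\Lambda$, such a $v$ cannot be supported in $U$ unless it is zero. The complement of $U$ is then a uniqueness set for these signals [7].

**Remark 1.** In [7], $T$ is an adjacency operator, and its leading eigenvectors are the signals to be sampled. We take $T=L^{1/2}$, whose leading eigenvectors are the frequencies that a learner discards. By (1), any set $U$ is removable with $\Lambda^2=\max_{i\in U}D_i$. Since $D_i$ approximates $p_i$, high frequencies cannot be confined to a region of low density. The role of the degrees in the spectrum of $L$ was identified in [10].

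## III. Class Indicators and Their Bandwidth

A *labeling* is a vector $f\in\{0,1\}^n$.

**Definition 2.** For a signal $f\ne0$, a tolerance $\eta\ge0$ and an integer $m\ge1$, let

$$\omega^{(\eta)}(f)=\min\{t\ge0:\|P_tf\|^2\le\eta\|f\|^2\},\qquad
\omega_m(f)=\left(\frac{f^\top L^mf}{f^\top f}\right)^{1/m}.$$

The *bandwidth* is $\omega(f)=\omega^{(0)}(f)$, and $\omega_m(f)$ is its *proxy of order $m$*.

On a fixed graph, $\omega_m(f)\to\omega(f)$ as $m\to\infty$.

### A. The Conjectures

In the *i.i.d. model*, the pairs $(X_i,f_i)$ are independent and identically distributed, and both classes have positive probability. Let $\Sigma_0,\Sigma_1$ be the closed supports of the two class distributions, and put

$$p^*=\sup\{p(x):x\in\Sigma_0\cap\Sigma_1\},\qquad\sup\emptyset=0.$$

Two special cases are considered in [1].

**(M1)** *Separable classes.* A smooth hypersurface $\mathcal B$ divides the classes, so $p^*=\sup_{\mathcal B}p$. Here we assume $\mathbb P\{\operatorname{dist}(X_1,\mathcal B)\le r\}=O(r)$, which holds whenever $\mathcal B$ is compact.

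**(M2)** *Overlapping classes.* Both classes have continuous densities. Then $p^*$ is the supremum of $p$ over the region where both densities are positive.

It is proved in [1] that $\sigma^{-1/m}\omega_m(f)\to p^*$ in (M1) and $\omega_m(f)\to p^*$ in (M2), when $m\to\infty$ slowly. The proofs need $n$ to exceed roughly $\sigma^{-md}$, which forces $\sigma=n^{-o(1)}$ and $m=o(\log n)$. That paper also identifies $F$ as the limiting expected eigenvalue distribution. Its conjectures are that, at suitable rates,

**(CJ1)** $\omega(f)\to p^*$;

**(CJ2)** $N(\omega(f))/n\to F(p^*)$.

## IV. Bandwidth of Labelings: From Frequencies to Densities

We begin with the exact bandwidth.

**Theorem 1.** *Let $n\ge2$ and $\sigma>0$. Almost surely, $L$ has simple spectrum and no nonconstant labeling is orthogonal to any eigenvector. Every nonconstant labeling therefore satisfies*

$$\omega(f)=\lambda_{\max}(L),\qquad N(\omega(f))=n.$$

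*Under* (R), *$\lambda_{\max}(L)\to\bar p$ in probability.*

*Proof:* Appendix A.

Thus (CJ2) fails at every rate whenever $F(p^*)<1$, and (CJ1) fails under (R) whenever $p^*<\bar p$. No other rate can make (CJ1) hold for two boundaries with different values of $p^*$, because $\omega(f)$ does not depend on the boundary.

To recover the conjectured limits, we turn the uniqueness statement of Section II-A into a decay estimate. The weights are of the kind introduced by Agmon [11].

**Theorem 2.** *Fix $0<\epsilon<t$. There is $a>0$ such that, whp, every $u\in\mathcal H_t$ satisfies*

$$\sum_i e^{2a(t-\epsilon-p_i)_+/\sigma}\,u_i^2\le\frac{2\bar p}{\epsilon}\|u\|^2.$$

*Proof:* Appendix C.

A change of label at density below $t$ therefore has an exponentially small effect on frequencies above $t$. To state this together with its converse, we localize the graph cut.

**Definition 3.** The *local variation* of a signal and its *cut above level $\tau$* are

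$$\Gamma_i(f)=\sum_jA_{ij}(f_i-f_j)^2,\qquad\operatorname{cut}_\tau(f)=\sum_{i\in V_\tau}\Gamma_i(f).$$

**Theorem 3.** *Fix $0<\epsilon<t$. Whp, every labeling $f\in\{0,1\}^n$ satisfies*

$$c\operatorname{cut}_{t+\epsilon}(f)-ne^{-c/\sqrt\sigma}\ \le\ \|P_tf\|^2\ \le\ C\operatorname{cut}_{t-\epsilon}(f)+ne^{-c/\sigma}.\tag{2}$$

*Proof:* Appendix D.

The lower bound rests on a difference in scaling. When distances shrink by a factor $M$, the mean squared increment of a binary signal shrinks by at most a factor of order $M$. For a low-frequency signal in a dense region, it shrinks by a factor of order $M^2$. Kindler and O'Donnell [12] used this contrast to bound Fourier tails in Gaussian space. Here it must be applied locally, since the cut in the low-density region can be much larger than the cut we want to detect.

Applying Theorem 3 to random labels gives the corrected conjectures.

**Theorem 4.** *In the i.i.d. model, for each fixed $t>0$, whp,*

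$$\|P_tf\|^2\ge cn\sigma\quad\text{if }t<p^*,\qquad\|P_tf\|^2\le ne^{-c/\sigma}\quad\text{if }t>p^*.\tag{3}$$

*The following limits hold in probability.*

1. *If $\eta/\sigma\to0$ and $\sigma\log(1/\eta)\to0$, then $\omega^{(\eta)}(f)\to p^*$. If $F$ is also continuous at $p^*$, then $N(\omega^{(\eta)}(f))/n\to F(p^*)$.*
2. *If $m/\log(1/\sigma)\to\infty$ and $m\sigma\to0$, then $\omega_m(f)\to p^*$.*
3. *If $m\to\infty$ and $m\sigma\to0$, then $\sigma^{-1/m}\omega_m(f)\to p^*$ in* (M1), *and $\omega_m(f)\to p^*$ in* (M2).

*Proof:* Appendix E.

Part 1 allows, for example, both $\eta=\sigma^2$ and $\eta=\exp(-\sigma^{-0.99})$. Part 3 gives the conclusions of [1] under a sample-size condition that does not involve $m$. It also shows that the lower limit on $m$ in part 2 cannot be weakened.

We next remove the probabilistic model for the labels. The following quantity is the largest merge height, in the sense of [15], of two differently labeled points.

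**Definition 4.** The *split height* $b(f)$ is the supremum of the levels $\tau>0$ at which some connected component of $\{p>\tau\}$ contains sample points with different labels. It is zero if there is no such level.

**Theorem 5.** *Assume also that $\sigma\log^2n\to0$, and fix $0<\epsilon<t$. Whp, every labeling satisfies*

$$b(f)\ge t+\epsilon\ \Rightarrow\ \|P_tf\|^2\ge c,\qquad
b(f)\le t-\epsilon\ \Rightarrow\ \|P_tf\|^2\le e^{-c/\sigma}.\tag{4}$$

*If $m/\log n\to\infty$ and $m\sigma\to0$, then, in probability,*

$$\max_{f\in\{0,1\}^n\setminus\{0\}}|\omega_m(f)-b(f)|\to0.\tag{5}$$

*Proof:* Appendix F.

The cluster assumption asks that labels be constant on each component of a density level set [14]. By (4), it is equivalent to essential bandlimitedness, with the frequency equal to the density level. A single flipped label inside a cluster is detected.

**Remark 2.** It was proposed in [2] that minimizing bandwidth finds the boundary whose largest density is smallest. Equation (5) proves this for binary interpolants. Fix labels of both classes on any set of nodes. Every extension that minimizes $\omega_m$ then minimizes $b$ up to $o(1)$, uniformly in the given labels.

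### A. Which Nodes to Label

Define the class of essentially bandlimited labelings by

$$\mathcal F_t=\{f\in\{0,1\}^n:\|P_tf\|\le1/n\}.$$

For an integer $M\ge1$, divide $\mathbb R^d$ into half-open grid cubes of side $\sigma/(2\sqrt d\,M)$. We call these cubes *cells*.

> **Algorithm 1**
>
> **Require:** the points $X_i$, the width $\sigma$, a frequency $t$, a margin $\epsilon$, an integer $M$.
>
> **Ensure:** a labeling of all nodes.
>
> 1. Put every node with $D_i\le t+\epsilon$ into $\mathcal S$.
> 2. From each cell containing a remaining node, add one such node to $\mathcal S$.
> 3. Query the labels on $\mathcal S$.
> 4. Find $\hat g\in\mathcal L_t$ minimizing $\sum_{i\in\mathcal S}(\hat g_i-f_i)^2$.
> 5. Return the labels $\mathbf 1\{\hat g_i>1/2\}$.

**Theorem 6.** *Assume also that $\sigma\log^2n\to0$. Fix $0<\epsilon<t$ and a sufficiently large constant $M$. The following hold whp.*

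1. *The set $\mathcal S$ is a uniqueness set for $\mathcal L_t$, and $|\mathcal S|\le n(F(t+\epsilon)+o(1))$. Algorithm 1 recovers every $f\in\mathcal F_t$ exactly.*
2. *The class $\mathcal F_t$ contains every labeling supported in $U=\{i:p_i\le t-\epsilon\}$. Hence every node set that determines the members of $\mathcal F_t$ contains $U$. Any adaptive randomized procedure that recovers each member with probability at least $2/3$ needs at least $|U|$ queries in the worst case.*

*Proof:* Appendix G.

At continuity points of $F$, the label complexity of $\mathcal F_t$ is therefore $n(F(t)+o(1))$. In the i.i.d. model, (3) places the true labeling in $\mathcal F_t$ whp for every $t>p^*$. So any label fraction above $F(p^*)$ suffices to classify all nodes correctly, which is the operational content of (CJ2).

### B. Effect of a Finite Proxy Order

The active learning method of [3], [4] fixes $m$ and seeks a label set with a large value of

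$$\Omega_m(\mathcal S)=\inf\{\omega_m(v):v\ne0,\ v=0\text{ on }\mathcal S\}.$$

Let $k_m(t)$ be the smallest size of a set with $\Omega_m(\mathcal S)\ge t$. On general graphs this selection problem is NP-hard already for $m=1$ [16]. On similarity graphs we can solve it asymptotically. As in [7], we compare the operator in norm with a piecewise constant model and transfer a sampling set from that model.

**Theorem 7.** *For fixed $m\ge1$ and $t>0$, in probability,*

$$\frac{k_m(t)}n\to F_m(t):=\int\min\{1,(t/p(x))^m\}\,p(x)\,dx.$$

*Proof:* Appendix H.

The limit is approached by labeling a fraction close to $\min\{1,(t/p)^m\}$ of every cell. As $m$ grows, $F_m(t)$ decreases to $F(t)$.

## V. A Worked Example

Let $p$ be the standard Gaussian density in the plane, and divide the classes by the line $x_1=2$. The variable $p(X_1)/\bar p$ is uniform on $[0,1]$, and $s=p^*/\bar p=e^{-2}$. Integration gives

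$$F(p^*)=s,\qquad F_1(p^*)=s(1+\log(1/s)),\qquad F_m(p^*)=s+\frac{s-s^m}{m-1}\quad(m\ge2).$$

The table lists the resulting limits. They are computed from these formulas and do not come from simulations.

| Criterion | Limiting label fraction |
|---|---|
| Exact bandwidth (Theorem 1) | 1 |
| $\Omega_1\ge p^*$ (Theorem 7) | 0.406 |
| $\Omega_2\ge p^*$ | 0.252 |
| $\Omega_8\ge p^*$ | 0.155 |
| Bandwidth with tolerance (Theorem 4) | 0.135 |

## VI. Conclusions and Discussion

The exact bandwidth of a class indicator carries no information about the classes (Theorem 1). The limits conjectured in [1] describe its spectrum after an exponentially small tail is removed (Theorem 4). This follows from a comparison between high-frequency energy and the cut at high density (Theorem 3). The same comparison identifies bandlimitedness with the cluster assumption (Theorem 5) and leads to the label complexity (Theorem 6).

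We have not shown that the condition $m\sigma\to0$ is sharp. Theorem 1 implies that some upper limit on $m$ is necessary. The conference paper [2] lists the weaker condition $m\sigma^2\to0$, for samples of size exponential in $m$, and our results do not cover $m\ge1/\sigma$. Also, the lower bound in Theorem 6 is a worst case over $\mathcal F_t$. An adaptive learner that knows the boundary to be smooth may need fewer labels.

## Appendix A: Proof of Theorem 1

Fix a nonconstant labeling $f$. If $(\lambda_k,u_k)$ are orthonormal eigenpairs of $L$, then

$$\Phi_f:=\det[f,Lf,\dots,L^{n-1}f]=\pm\prod_k\langle u_k,f\rangle\prod_{k<l}(\lambda_l-\lambda_k).$$

The determinant is real analytic in the point positions on $\mathbb R^{dn}$. If it is not identically zero, its zero set has measure zero. There are finitely many labelings, so it suffices to find one configuration with $\Phi_f\ne0$.

Order the nodes so that $f_1\ne f_2$, and place them one at a time. The normalizing factor in $L$ plays no role. For two nodes, the eigenvectors are $(1,1)$ and $(1,-1)$, and neither is orthogonal to $(f_1,f_2)$.

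Suppose the first $k-1\ge2$ nodes give a Laplacian $L'$ with simple spectrum and no eigenvector orthogonal to $(f_1,\dots,f_{k-1})$. Send the $k$th point to infinity. The new Laplacian tends to $L'\oplus0$. The $k-2$ positive eigenvalues of $L'$ remain simple under this perturbation, and their eigenvectors remain non-orthogonal to the labeling.

The other two eigenvalues tend to zero. One is exactly zero, with a constant eigenvector, and it is simple because all weights are positive. The eigenvector of the other tends in direction to $(1,\dots,1,-(k-1))$. Its inner product with the labeling is

$$f_1+\dots+f_{k-1}-(k-1)f_k.$$

This is nonzero because $0<f_1+\dots+f_{k-1}<k-1$. A sufficiently distant $k$th point completes the induction.

Finally, (1) gives $\max_i(D_i-A_{ii})\le\lambda_{\max}(L)\le\max_iD_i$. Under (R), both bounds tend to $\bar p$ by Lemma 1 below. ∎

## Appendix B: Auxiliary Estimates

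Fix $M$. Let $\rho=\sigma/(2\sqrt d\,M)$ be the side of a cell, and put $\nu=n\rho^d$. Write $i\sim j$ if the cells of $X_i$ and $X_j$ are equal or have touching closures. In that case $r_{ij}\le1/M$. The constants $c,C$ below do not depend on $M$ until we choose its value.

**Lemma 1.** *Fix $M$ and $\delta,\tau>0$. Whp:*

1. *$|D_i-p_i|\le\delta$ and $\sum_jA_{ij}e^{2r_{ij}}\le C$ for all $i$.*
2. *Every cell has at most $2\bar p\nu$ nodes, and every cell meeting $\{p\ge\tau\}$ has at least $\tau\nu/2$ nodes.*

*Proof.* Condition on $X_i$. Consider the two sums in part 1, and the number of nodes in the cell of $X_i$ divided by $\nu$. In each, the term $j=i$ tends to zero. The other terms are independent, nonnegative and $O(1/(n\sigma^d))$. The three means are $p_i+O(\sigma+1/n)$, at most a constant, and at most $\bar p$.

Bernstein's inequality bounds the probability of any fixed deviation by $\exp(-\Omega(n\sigma^d))$. By (R), we may take a union bound over $i$.

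Only $O(\sigma^{-d})=o(n)$ cells meet $\{p\ge\tau\}$. Each has expected count at least $(\tau-\kappa\sigma)\nu$. Chernoff's bound and a union bound finish the proof. ∎

We work on such events from now on, and use four consequences.

*Basic bounds.* We have $\|L\|\le C$. By Cauchy–Schwarz and expansion,

$$(Lv)_i^2\le C\,\Gamma_i(v),\qquad\sum_i\Gamma_i(v)=2v^\top Lv.\tag{6}$$

For a labeling, $\Gamma_i(f)\le D_i\le C$.

*Distant pairs.* For fixed $r_0>0$ and small $\sigma$,

$$\sum_{i,j:\,|X_i-X_j|\ge r_0}A_{ij}\le n\sigma^{-d}e^{-r_0^2/(2\sigma^2)}\le ne^{-c/\sigma^2}.\tag{7}$$

*Nearby rows.* Put $B_{il}=A_{il}e^{r_{il}+1}$. If $i\sim j$, then $|r_{il}^2-r_{jl}^2|/2\le(r_{il}+1)/M$. Since $e^{x/M}-1\le e^x/M$ for $x\ge0$,

$$|A_{il}-A_{jl}|\le B_{il}/M,\qquad|D_i-D_j|\le C/M.\tag{8}$$

*Conjugation.* Let $Z$ be a positive diagonal matrix with $|\log Z_i-\log Z_j|\le\alpha r_{ij}$, where $0\le\alpha\le1$. The entries of $ZLZ^{-1}-L$ are bounded in modulus by $\alpha A_{ij}e^{r_{ij}}$. Those of $ZBZ^{-1}$ are bounded by $A_{ij}e^{2r_{ij}+1}$. Both majorants are symmetric, so their norms are at most their largest row sums. Hence

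$$\|ZLZ^{-1}-L\|\le C_0\alpha,\qquad\|ZBZ^{-1}\|\le C.\tag{9}$$

## Appendix C: Proof of Theorem 2

Let $Z_i=\exp(a(t-\epsilon-p_i)_+/\sigma)$. Choose $a>0$ with $a\kappa\le1$ and $C_0a\kappa\le\epsilon/4$, so that (9) applies with $\alpha=a\kappa$. We may assume $|D_i-p_i|\le\epsilon/4$ for all $i$.

For any $u$, put $v=Zu$. By (1) and (9),

$$\langle Z^2u,Lu\rangle=\langle v,ZLZ^{-1}v\rangle\le\sum_i(p_i+\epsilon/2)v_i^2\le(t-\epsilon/2)\|v\|^2+\bar p\|u\|^2.\tag{10}$$

The last step uses $v_i=u_i$ whenever $p_i>t-\epsilon$.

Suppose $\mathcal H_t\ne\{0\}$. Let $u$ be a unit vector in $\mathcal H_t$ that maximizes $\mu=\|Zu\|^2$. Then $P_tZ^2u=\mu u$. Since $Lu\in\mathcal H_t$,

$$\langle Z^2u,Lu\rangle=\mu\langle u,Lu\rangle\ge\mu t.$$

Comparison with (10) gives $\mu\le2\bar p/\epsilon$. ∎

Taking adjoints, we also obtain, for every signal $v$,

$$\|P_tv\|^2\le\frac{2\bar p}\epsilon\sum_ie^{-2a(t-\epsilon-p_i)_+/\sigma}v_i^2.\tag{11}$$

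## Appendix D: Proof of Theorem 3

For the upper bound, apply (11) to $v=Lf$, with $\epsilon/2$ in place of $\epsilon$. Outside $V_{t-\epsilon}$ the weight is at most $e^{-a\epsilon/\sigma}$. By (6),

$$t^2\|P_tf\|^2\le\|P_tLf\|^2\le C\operatorname{cut}_{t-\epsilon}(f)+Cne^{-a\epsilon/\sigma}.$$

This gives the upper bound for small $\sigma$.

For the lower bound, fix $\delta>0$ and put $\tau=t+5\delta$. For $a\ge0$ define

$$\chi_i=\exp\big(-a(\tau-p_i)_+/\sqrt\sigma\big).$$

We also write $\chi$ for the corresponding diagonal matrix. For small $\sigma$ it satisfies (9) with $\alpha=a\kappa\sqrt\sigma\le1$.

The first lemma shows that these weights almost preserve the frequency bound on $\mathcal L_t$. Its proof is a discrete logarithmic convexity argument, in the spirit of [13].

**Lemma 2.** *There is $a_0>0$ such that, for $0\le a\le a_0$ and all $g\in\mathcal L_t$,*

$$\|\chi Lg\|\le(t+\delta)\|\chi g\|.$$

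*Proof.* Assume $Lg\ne0$. Then $v_k=\chi L^kg$ is nonzero for all $k$. Put $T=\chi L\chi^{-1}$, so that $v_{k+1}=Tv_k$. By (9), $\|T-T^\top\|\le\theta:=2C_0a\kappa\sqrt\sigma$. Therefore

$$\|v_{k+1}\|^2=\langle v_k,T^\top v_{k+1}\rangle\le\|v_k\|\big(\|v_{k+2}\|+\theta\|v_{k+1}\|\big).$$

The ratios $q_k=\|v_{k+1}\|/\|v_k\|$ thus satisfy $q_k\le q_{k+1}+\theta$.

Let $K=\lceil\sigma^{-1/2}\rceil$. Since $e^{-a\tau/\sqrt\sigma}\le\chi_i\le1$ and $\|L^Kg\|\le t^K\|g\|$,

$$\prod_{k<K}q_k\le t^Ke^{a\tau/\sqrt\sigma}.$$

Some $k<K$ therefore has $q_k\le te^{a\tau}$. It follows that $q_0\le q_k+k\theta\le te^{a\tau}+2C_0a\kappa$. This is at most $t+\delta$ for small $a$. ∎

The second lemma says that low-frequency signals vary slowly where the density is high. Put $\operatorname{osc}_i(g)=\max_{j\sim i}|g_i-g_j|$.

**Lemma 3.** *For $0\le a\le a_0$ and all $g\in\mathcal L_t$,*

$$\sum_{i\in V_{t+3\delta}}\chi_i^2\operatorname{osc}_i(g)^2\le\frac C{M^2}\sum_i\chi_i^2\,\Gamma_i(g).$$

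*Proof.* Let $i\in V_{t+3\delta}$ and $j\sim i$. By Lemma 1 we may assume $D_i,D_j\ge s:=t+2\delta$. Iterating $g=D^{-1}Ag+D^{-1}Lg$ gives

$$g_i=\sum_{k\ge0}D_i^{-k-1}(AL^kg)_i,$$

because the remainder after $K$ terms is at most $(t/s)^K\|g\|$. The same expansion holds at $j$. Hence

$$g_i-g_j=\sum_{k\ge0}\sum_l\Delta_l^{(k)}(L^kg)_l,\qquad\Delta_l^{(k)}=D_i^{-k-1}A_{il}-D_j^{-k-1}A_{jl}.$$

By (8) and the mean value theorem, $|\Delta_l^{(k)}|\le C(k+1)s^{-k}B_{il}/M$.

We have $\sum_l\Delta_l^{(0)}=0$, so in the term $k=0$ we may replace $g_l$ by $g_l-g_i$. Cauchy–Schwarz and Lemma 1 bound that term by $C\,\Gamma_i(g)^{1/2}/M$. With absolute values taken entrywise,

$$\operatorname{osc}_i(g)\le\frac CM\Big(\Gamma_i(g)^{1/2}+\sum_{k\ge1}(k+1)s^{-k}\big(B|L^kg|\big)_i\Big).$$

By (9) and repeated use of Lemma 2,

$$\big\|\chi B|L^kg|\big\|\le C\|\chi L^kg\|\le C(t+\delta)^{k-1}\|\chi Lg\|.$$

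The resulting series converges because $t+\delta<s$. The triangle inequality and (6) complete the proof. ∎

The third lemma bounds the cut of a labeling by its variation between neighboring cells. Put

$$\gamma_i(f)=\frac1\nu\sum_{j\sim i}|f_i-f_j|.$$

**Lemma 4.** *For $0\le a\le a_0$ and every labeling $f$,*

$$\sum_{i\in V_{t+4\delta}}\chi_i^2\,\Gamma_i(f)\le CM\sum_{i\in V_{t+3\delta}}\chi_i^2\gamma_i(f)+ne^{-c/\sigma^2}.$$

*Proof.* Index the cells as $Q_z$, $z\in\mathbb Z^d$. For an offset $h\in\mathbb Z^d$, let $J=\max(1,\|h\|_\infty)$. Form a path $0=h_0,\dots,h_J=h$ by moving each coordinate one step at a time until it reaches its target.

The mean of $|f_i-f_j|$ over a pair of nonempty cells obeys the triangle inequality. So if every cell $Q_{z+h_k}$ has between $c\nu$ and $C\nu$ nodes, then

$$\frac1\nu\sum_{i\in Q_z,\ j\in Q_{z+h}}|f_i-f_j|\le C\sum_{k<J}\ \sum_{l\in Q_{z+h_k}}\gamma_l(f).\tag{12}$$

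Take $r_0=\delta/(2\kappa\sqrt d)$. Pairs at distance at least $r_0$ are covered by (7). Consider a remaining pair with $i\in V_{t+4\delta}$, $i\in Q_z$ and $j\in Q_{z+h}$. Every cell on its path lies within distance $\sqrt d\,r_0+\sigma$ of $X_i$. For small $\sigma$ these cells lie in $\{p\ge t+3\delta\}$, so (12) applies.

Put $y=\rho\|h\|_\infty/\sigma$. Then $r_{ij}\ge y-1$, and every node $l$ in a path cell has $r_{il}\le\sqrt d\,y+1$. Consequently,

$$A_{ij}\le\frac{Ce^{-y^2/4}}{M^d\nu},\qquad\chi_i^2\le Ce^{2\sqrt d\,y}\chi_l^2,\qquad J\le CM(1+y).$$

Use $(f_i-f_j)^2=|f_i-f_j|$, apply (12), and sum over $z$ with $h$ fixed. Each cell occurs at most once for each $k$. The pairs with offset $h$ thus contribute at most

$$CM\cdot M^{-d}(1+y)e^{-y^2/4+2\sqrt d\,y}\sum_{l\in V_{t+3\delta}}\chi_l^2\gamma_l(f).$$

For each integer $q\ge0$, at most $CM^d(q+1)^d$ offsets have $y\in[q,q+1)$. Summing over $h$ proves the lemma. ∎

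We now prove the lower bound in (2). Take $\delta=\epsilon/5$ and $a=a_0$, and put

$$E=\sum_i\chi_i^2\,\Gamma_i(f).$$

Since $\chi_i=1$ on $V_{t+\epsilon}$, we have $E\ge\operatorname{cut}_{t+\epsilon}(f)$. Outside $V_{t+4\delta}$ we have $\chi_i\le e^{-a_0\delta/\sqrt\sigma}$. Lemma 4 therefore gives

$$E\le CM\sum_{i\in V_{t+3\delta}}\chi_i^2\gamma_i(f)+Cne^{-c/\sqrt\sigma}.\tag{13}$$

Write $f=g+u$, with $u=P_tf$ and $g\in\mathcal L_t$. Because $f$ is binary,

$$|f_i-f_j|=(f_i-f_j)^2\le2(g_i-g_j)^2+4u_i^2+4u_j^2.$$

Each node has at most $C\nu$ neighbors under $\sim$, and $\chi_i\le1$. By Lemma 3,

$$\sum_{i\in V_{t+3\delta}}\chi_i^2\gamma_i(f)\le\frac C{M^2}\sum_i\chi_i^2\,\Gamma_i(g)+C\|u\|^2\le\frac C{M^2}E+C\|u\|^2.$$

The last step uses $\Gamma_i(g)\le2\Gamma_i(f)+2\Gamma_i(u)$ and (6). Substituting in (13),

$$E\le\frac{C_1}ME+CM\|u\|^2+Cne^{-c/\sqrt\sigma}.$$

The constant $C_1$ is deterministic and independent of $M$. Choose $M=\lceil2C_1\rceil$ and absorb the first term on the left. This gives the lower bound. The events used depend only on the points $X_i$, so (2) holds for all labelings simultaneously. ∎

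## Appendix E: Proof of Theorem 4

*The case $t>p^*$.* Choose $\epsilon>0$ with $t-\epsilon>p^*$. The function $\operatorname{dist}(x,\Sigma_0)+\operatorname{dist}(x,\Sigma_1)$ is positive on the compact set $\{p\ge t-\epsilon\}$, so it is at least some $r_0>0$ there. Almost surely, each point lies in the support of its class. Every pair counted by $\operatorname{cut}_{t-\epsilon}(f)$ is therefore at distance at least $r_0$. The upper bound in (3) follows from (7) and (2).

*The case $t<p^*$.* Choose $0<\epsilon<t$ and a cube $R$ centered at a point of $\Sigma_0\cap\Sigma_1$, such that $p\ge t+\epsilon$ on the doubled cube $2R$. Both classes have positive probability in $R$. Whp, at least $cn^2$ pairs of nodes in $R$ have different labels.

Use cells with $M=1$. Paths between cells meeting $R$ stay in $2R$. There are $O(\sigma^{-d})$ offsets, and each path has length $O(1/\sigma)$. Summing (12) gives

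$$\frac{cn^2}\nu\le C\sigma^{-d-1}\sum_{i\in V_{t+\epsilon}}\gamma_i(f).$$

For $M=1$ and $i\sim j$ we have $A_{ij}\ge c/\nu$, so $\gamma_i(f)\le C\,\Gamma_i(f)$. Hence $\operatorname{cut}_{t+\epsilon}(f)\ge cn\sigma$, and (2) gives the lower bound in (3).

*Part 1.* Whp, $cn\le\|f\|^2\le n$. The limit of $\omega^{(\eta)}(f)$ then follows directly from (3). Next,

$$\|A\|_F^2\le\max_{i,j}A_{ij}\sum_iD_i=O(\sigma^{-d})=o(n).$$

By the Hoffman–Wielandt inequality, the mean squared difference between the ordered eigenvalues of $L$ and of $D$ tends to zero. Lemma 1 and the law of large numbers give $N(t)/n\to F(t)$ at continuity points of $F$. Monotonicity of $N$ completes part 1.

*Part 2.* The spectral theorem gives

$$t^m\|P_tf\|^2\le f^\top L^mf\le t^{m-1}f^\top Lf+C^m\|P_tf\|^2.\tag{14}$$

Use the left inequality for $t<p^*$ and the right one for $t>p^*$. Insert (3) and $f^\top Lf\le Cn$, divide by $\|f\|^2$, and take $m$th roots. The hypotheses give $\sigma^{1/m}\to1$ and $e^{-c/(m\sigma)}\to0$, which proves the claim.

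*Part 3.* In (M1), let $G$ be a standard Gaussian vector independent of $X_1$. Then

$$\mathbb E\,f^\top Lf\le n\bar p\ \mathbb P\{\operatorname{dist}(X_1,\mathcal B)\le\sigma|G|\}=O(n\sigma).\tag{15}$$

Divide (14) by $\sigma\|f\|^2$ and take $m$th roots. Equations (3) and (15), with Markov's inequality, give the limit.

In (M2), for $t<p^*$, choose $R$ so that both class densities are also bounded below on $2R$. As in Lemma 1, whp every cell meeting $R$ has at least $c\nu$ nodes of each class. Then $\Gamma_i(f)\ge c$ for all nodes in $R$, and (2) gives $\|P_tf\|^2\ge cn$. Now use (14) as in part 2. ∎

## Appendix F: Proof of Theorem 5

Suppose $b(f)\ge t+\epsilon$. Two differently labeled points then lie in one component of $\{p>t+3\epsilon/4\}$. This component is open, so a path in it joins the two points.

Consider the cells, with $M=1$, that meet the path. Each contains at least $t\nu/2$ nodes, all in $V_{t+\epsilon/2}$. Among these cells, two equal or touching cells together contain both labels. If their union has $k$ nodes, it has at least $k-1$ differently labeled pairs. Each such pair has weight at least $c/\nu$, so $\operatorname{cut}_{t+\epsilon/2}(f)\ge c$. The assumption $\sigma\log^2n\to0$ gives $ne^{-c/\sqrt\sigma}\to0$. The first implication in (4) now follows from (2).

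Suppose instead that $b(f)\le t-\epsilon$. For $i\in V_{t-\epsilon/2}$, the ball of radius $\epsilon/(8\kappa)$ around $X_i$ lies in one component of $\{p>t-3\epsilon/4\}$. It therefore contains only one label. By (7), $\operatorname{cut}_{t-\epsilon/2}(f)\le ne^{-c/\sigma^2}$. The second implication follows from (2) and $\sigma\log n\to0$.

Every nonzero labeling has $1\le\|f\|^2\le n$, so

$$t^m\|P_tf\|^2/n\le\omega_m(f)^m\le t^m+C^m\|P_tf\|^2.$$

Apply (4) at the finitely many levels $t=2\epsilon,3\epsilon,\dots$ up to $\bar p+2\epsilon$. Since $(c/n)^{1/m}\to1$ and $e^{-c/(m\sigma)}\to0$, whp $|\omega_m(f)-b(f)|\le3\epsilon+o(1)$ for all nonzero labelings. As $\epsilon$ is arbitrary, (5) follows. ∎

## Appendix G: Proof of Theorem 6

By Lemma 1 and right continuity of $F$, step 1 selects at most $n(F(t+\epsilon)+o(1))$ nodes. The remaining nodes lie in $V_{t+\epsilon/2}$. Step 2 therefore adds $O(\sigma^{-d})=o(n)$ nodes.

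Let $g\in\mathcal L_t$. Define $g^\circ$ to equal $g$ on the nodes selected in step 1. At any other node, let $g^\circ$ take the value of $g$ at the node chosen from the same cell in step 2. Lemma 3, with $a=0$ and $\delta=\epsilon/6$, gives

$$\|g-g^\circ\|^2\le\frac C{M^2}\,g^\top Lg\le\frac14\|g\|^2$$

for large $M$. Hence

$$\|g\|\le2\|g^\circ\|\le2\sqrt n\,\|g|_{\mathcal S}\|.\tag{16}$$

In particular, $\mathcal S$ is a uniqueness set.

Now let $f=g+u\in\mathcal F_t$, with $u=P_tf$. The vector $(\hat g-g)|_{\mathcal S}$ is the orthogonal projection of $u|_{\mathcal S}$ onto the restrictions of $\mathcal L_t$ to $\mathcal S$. By (16),

$$\|\hat g-f\|\le(2\sqrt n+1)\|u\|\le(2\sqrt n+1)/n<1/2$$

for large $n$. Rounding recovers every label, which proves part 1.

A labeling supported in $U$ has split height at most $t-\epsilon$, so it belongs to $\mathcal F_t$ by (4). A node set that omits some $i\in U$ cannot distinguish the zero labeling from the indicator of $i$.

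Finally, label $U$ by independent fair bits and the other nodes by zero. A procedure making fewer than $|U|$ queries leaves a fair bit unseen, so it succeeds with probability at most $1/2$. This proves part 2. ∎

## Appendix H: Proof of Theorem 7

*Upper bound.* Let $\Pi$ be the orthogonal projection that averages a signal over each cell. Let $p_Q$ be the density at the center of the cell $Q$, and let $\bar D$ be diagonal with value $p_Q$ on $Q$. Then $\bar D$ commutes with $\Pi$.

By (8), $\|A(I-\Pi)\|=\|(I-\Pi)A\|\le C/M$. By Lemma 1, whp $\|D-\bar D\|\le1/M$. Thus $\|(L-\bar D)(I-\Pi)\|\le C/M$. The identity

$$L^m-\bar D^m=\sum_{k<m}L^k(L-\bar D)\bar D^{m-1-k}$$

then gives $\|(L^m-\bar D^m)(I-\Pi)\|\le C_m/M$.

For a signal $v$, put $y=\Pi v$ and $z=v-y$. Since $y^\top L^my\ge0$ and $y^\top\bar D^mz=0$,

$$v^\top L^mv\ge(2y+z)^\top L^mz\ge\sum_Qp_Q^m\|z|_Q\|^2-\frac{2C_m}M\|v\|^2.\tag{17}$$

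Fix $t'>t$ and put $\beta_Q=\min\{1,(t'/p_Q)^m\}$. In a cell with $n_Q$ nodes, label any $\lceil\beta_Qn_Q\rceil$ of them.

Suppose $v$ vanishes on the labeled nodes. If $\beta_Q=1$, then $v|_Q=0$. Otherwise, Cauchy–Schwarz gives $\|y|_Q\|^2\le(1-\beta_Q)\|v|_Q\|^2$. In both cases $p_Q^m\|z|_Q\|^2\ge(t')^m\|v|_Q\|^2$. By (17), $\Omega_m(\mathcal S)\ge t$ for large fixed $M$.

Rounding up affects only the $o(n)$ cells with $p_Q>t'$. The law of large numbers therefore gives $|\mathcal S|/n\to F_m(t')$. Let $t'$ decrease to $t$.

*Lower bound.* Fix $\epsilon>0$. Choose finitely many disjoint cubes of positive probability, with total probability at least $1-\epsilon$, such that $p$ varies by at most $\epsilon$ on each.

Let $\mathcal S$ satisfy $\Omega_m(\mathcal S)\ge t$. For one of these cubes $R$, let $n_R$ be its number of nodes, $\beta$ its labeled fraction, and $p_R=\sup_Rp$. Write the indicator of its unlabeled nodes as

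$$v=(1-\beta)\mathbf 1_R+z,\qquad\|z\|^2=\beta(1-\beta)n_R.$$

The calculation in (15), applied to the boundary of $R$, shows that $\mathbf 1_R^\top L^m\mathbf 1_R=o(n)$ in probability. The vector $z$ is supported in $R$, so (11) at level $p_R+2\epsilon$ gives

$$z^\top L^mz\le(p_R+2\epsilon)^m\|z\|^2+o(n).$$

Cauchy–Schwarz for the form $L^m$ bounds the cross term by $o(n)$. Therefore

$$t^m(1-\beta)n_R\le v^\top L^mv\le(p_R+2\epsilon)^m\beta(1-\beta)n_R+o(n),$$

where the error is uniform in $\mathcal S$. So either $\beta\ge1-\epsilon$, or $\beta\ge(t/(p_R+2\epsilon))^m-o(1)$. Summing over the cubes, whp,

$$\frac{|\mathcal S|}n\ge\int\min\Big\{1,\Big(\frac t{p(x)+3\epsilon}\Big)^m\Big\}\,p(x)\,dx-2\epsilon-o(1).$$

Letting $\epsilon$ decrease to zero completes the proof. ∎
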